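# An exactly Gaussian, asymptotically most powerful test for degenerate U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-MMD test of Shekhar, Kim and Ramdas gives up a factor $\sqrt2$ in signal strength to obtain an asymptotically Gaussian null distribution. We study the price of an *exactly* Gaussian null distribution, for U-statistics of every degree and every order of degeneracy. For any bounded kernel, we construct a randomized statistic that is $N(0,1)$ in finite samples under every null distribution. Under a Gaussian approximation condition, which covers the degenerate MMD with shrinking bandwidth, it is asymptotically the full U-statistic divided by its true standard deviation. Our main result is a converse. For irreducible hypotheses in the interior of the parameter range, no test of exact size can detect a deviation much smaller than that standard deviation. This holds at every single alternative, with a constant that depends only on the degree. Under the approximation condition we find the sharp bound: our test is asymptotically uniformly most powerful among all tests of exact size. We also show that in degree three, exact coverage can cost a polynomial factor over conservative coverage.

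## 1 Introduction

We consider testing the value of a parameter that can be estimated without bias. The data are one or more independent i.i.d. samples. Sample $g$ has size $n_g$ and law $P_g$, and the pooled observations are $X_1,\dots,X_N$. A bounded, measurable, nonconstant kernel $h$ takes $m_g\ge1$ arguments from sample $g$ and is symmetric within each sample. Put $m=\sum_g m_g$ and $n=\min_g n_g\ge m$. Let $\mathcal I$ be the family of index sets with $m_g$ elements in sample $g$. For $P=(P_g)$, define

$$\theta(P)=\mathbb E_P\,h(X_I),\qquad U=\frac1{|\mathcal I|}\sum_{I\in\mathcal I}h(X_I),\qquad s^2=\mathbb V_P(U).$$

The null hypothesis is $H_0:\theta(P)=\theta$. The squared maximum mean discrepancy (MMD) is the leading example, with two samples and $m=4$.

The difficulty is that $U$ may be degenerate. Its standard deviation can have order $n^{-1/2}$, $n^{-1}$ or smaller, and its limit need not be Gaussian. Permutations handle the hypothesis $P_1=P_2$, but not a nonzero MMD or a general kernel.

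Shekhar, Kim and Ramdas (2022) showed that splitting the samples and studentizing gives the MMD a standard Gaussian null limit. They asked for an extension to higher degrees. Their work also raises a more basic question: how much power must be given up to obtain a null distribution that does not depend on $P$?

We address the finite-sample form of this question. A test $\phi$ has *exact size* $\alpha\in(0,1)$, or is *similar*, if $\mathbb E_Q\phi=\alpha$ for every $Q$ with $\theta(Q)=\theta$. Thresholding an exactly $N(0,1)$ statistic gives such a test.

**Remark 1.** Exact normality requires randomization, because the data may be discrete. A restriction such as boundedness is also needed, even for a mean (Bahadur and Savage, 1956). Sample spaces are standard Borel, so the suprema below are universally measurable. Constants $C$ depend only on $m$. In limits, $m$ is fixed and $n\to\infty$, while $h$, $P$, $\theta$ and the sample spaces may all change.

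**Paper outline.** Section 2 derives the test and states its properties, and Section 3 gives examples. The proofs are in the appendices.

### 1.1 Overview of our main results

We construct a statistic $Z(\theta)$ that is exactly $N(0,1)$ under $H_0$ (Theorem 2). Its power is governed by $s$ and by a quantity $b$, defined in Section 2.2, that measures how far $U$ is from being Gaussian. The test detects deviations of order $s+b$, whatever the degeneracy (Theorem 4). If $b=o(s)$, then $Z(\theta)=(U-\theta)/s+o_P(1)$, so nothing is lost (Theorem 5).

Our main results are converses, valid when $\theta$ is *regular* in the sense of Section 2.3. Theorem 6 states that every test of exact size satisfies, at every $P$,

$$|\mathbb E_P\phi-\alpha|\le C\,\frac{|\theta(P)-\theta|}{s}.$$

Theorem 7 states that if $b=o(s)$ and $(\theta(P)-\theta)/s\to c>0$, then

$$\limsup\mathbb E_P\phi\le\Phi(c-z_{1-\alpha}),$$

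and our test attains this bound.

These are pointwise bounds, so they apply even to a test designed with knowledge of $P$. At a nondegenerate $P$, such a bound follows from the Neyman–Pearson lemma. At a degenerate $P$ that argument can fail, because every null distribution may be easy to distinguish from $P$.

### 1.2 Comparisons to related work

**Gaussian limits without permutations.** Cross U-statistics (Kim and Ramdas, 2024; Shekhar et al., 2022) and the martingale MMD (Chatterjee and Ramdas, 2025) have Gaussian limits when a quadratic statistic is degenerate under the null. Incomplete U-statistics allow any degree (Chen and Kato, 2019). Sturma et al. (2022) make them valid under unknown degeneracy at the rate $n^{-1/2}$. LeMinh (2026) obtains uniform Gaussian inference for exchangeable arrays under a contraction condition. All of these calibrations are asymptotic.

**Finite-sample inference.** Conservative, efficient intervals for a bounded mean are given by Romano and Wolf (2000) and Ming et al. (2026). Peel et al. (2010) prove empirical Bernstein bounds for U-statistics. Randomly rounding independent kernel values to bits, as in Schlag (2008), gives exact size at the rate $n^{-1/2}$.

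**Optimality.** Halmos (1946) showed that $U$ is the best unbiased estimator. For degenerate tests, the available optimality results are minimax, as in Li and Yuan (2019). We know of no earlier bound that holds at each alternative in this regime.

**Similar tests.** Making the power function minus $\alpha$ a multiple of the null constraint is the idea of Wijsman (1958). It was developed by Linnik (1968), and McCormack (2025) treats unbiased tests algebraically. We add estimates, in both directions, that do not depend on the dimension. The construction uses the equation of Stein (1972). Its scale borrows from smooth sensitivity (Nissim et al., 2007) and from the stability of bagging (Soloff et al., 2024). The converse uses division in the Fock space, in the spirit of Newman and Shapiro (1966).

## 2 Deriving the exact test

Fix $\theta$ and put

$$a_I=\frac{h(X_I)-\theta}{|\mathcal I|},\qquad A=\sum_Ia_I=U-\theta,\qquad A_J=\sum_{I\supset J}a_I .$$

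Let $\nu$ be the uniform law on $(-1,1)$. Suppose that $\Psi(r)$ is a family of bounded statistics with $\int\Psi\,d\nu=0$, and that $\Psi^{(-I)}$ is computed without the observations in $I$. Define

$$p(r)=1+\sum_{I\in\mathcal I}a_I\,\Psi^{(-I)}(r).\tag{1}$$

Each summand is a product of independent factors, as in the cross-MMD. Hence $\mathbb E\,p(r)=1$ under $H_0$, while $\int p\,d\nu=1$ always. If $p\ge0$ for *every* data set, a draw from $p$ is exactly uniform under $H_0$. The task is to choose $\Psi$ so that $p$ is nonnegative and also informative.

**Scales.** Let $M$ be the matrix with entries $M_{JK}=A_{J\cup K}$, for $1\le|J|,|K|\le m$. Define

$$S^2=\sum_{J\ne\emptyset}A_J^2,\qquad V=\sum_{J\neq\emptyset}(-1)^{|J|-1}A_J^2=\sum_{I\cap I'\ne\emptyset}a_Ia_{I'},\qquad \tau=\|M\|_{\rm op}.$$

Under $H_0$, $V$ is unbiased for $s^2$.

Let $\xi_1,\dots,\xi_N$ be independent fair bits, and write $\xi^I=\prod_{i\in I}\xi_i$. Let $\tau(\xi)$ be $\tau$ computed from the array $(a_I\xi^I)$. Define

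$$\rho(\xi)=\max_{J\ne\emptyset}\ \sup_y\Big|\sum_{I\supset J}a_I(y,X_{I\setminus J})\,\xi^{I\setminus J}\Big|,$$

where $y$ ranges over all possible values of $X_J$. Finally, put

$$B^2=4^m\,\mathbb E_\xi\big[(\tau(\xi)+\rho(\xi))^2\big],\qquad\sigma^2=S^2+B^2,\qquad\lambda=\log(\sigma/B).$$

To *delete* a set $K$, we drop from $A$, $S$ and $V$ all $a_I$ with $I\cap K\ne\emptyset$, and we set $\xi_K=0$ in $B$. The results do not depend on $X_K$.

**Target densities.** Let $T$ have density $q(t)=1/(2\cosh^2t)$, and let $G\sim N(0,1)$ be independent of it. The $\nu$-density of $\tanh(\operatorname{arsinh}w+T)$ is

$$\omega_0(r,w)=\big(\sqrt{1+w^2}-rw\big)^{-2}.$$

For $\ell\ge1$, let $T_\ell$ equal $T$ with probability $2^{-\ell}$, and $2^{-\ell}T$ otherwise. Let $F_\ell$ be the distribution function of $\operatorname{arsinh}G+T_\ell$. Let $\omega_\ell(\cdot,w)$ be the $\nu$-density of $2F_\ell(\operatorname{arsinh}w+T_\ell)-1$. Then $\mathbb E\,\omega_\ell(r,G)=1$. Define

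$$\psi_0=\frac{\omega_0-1}{w},\qquad\psi_\ell(r,w)=\int_0^\infty\big(\omega_\ell(r,w+x)-1\big)e^{-wx-x^2/2}\,dx .$$

With primes denoting derivatives in $w$,

$$w\psi_0=\omega_0-1,\qquad w\psi_\ell-\psi_\ell'=\omega_\ell-1\quad(\ell\ge1).\tag{2}$$

**The statistic.** We use the wide density $\omega_0$ in general, and narrower ones as $B/\sigma$ becomes small. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Given constants $L\ge1$ and $1\le\lambda_1<\lambda_2<\cdots\to\infty$, set

$$\chi_0=1,\qquad\chi_\ell=\chi\big(2^{m+2}V/\sigma^2-1\big)\,\chi(\lambda/\lambda_\ell-1),\qquad\pi_\ell=\chi_\ell-\chi_{\ell+1}.$$

The weights $\pi_\ell$ are nonnegative and sum to one. With $\sigma_0=L\sigma$, and $\sigma_\ell=\sqrt V$ for $\ell\ge1$, put

$$\Psi(r)=\sum_{\ell:\,\pi_\ell>0}\frac{\pi_\ell}{\sigma_\ell}\,\psi_\ell(r,A/\sigma_\ell).$$

Draw one variable $\eta$, uniform on $(0,1)$ and independent of the data. Let $R$ be the $\eta$-quantile of $p\,d\nu$, and define

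$$Z(\theta)=\Phi^{-1}\big((1+R)/2\big).$$

### 2.1 Gaussian distribution under the null hypothesis

**Theorem 2.** There are constants $L$ and $(\lambda_\ell)$, depending only on $m$, for which $p>0$ for all data. With these constants, $Z(\theta)\sim N(0,1)$ whenever $\theta(P)=\theta$.

We fix these constants from now on. The set $\mathcal C=\{\theta:|Z(\theta)|\le z_{1-\alpha/2}\}$ covers $\theta(P)$ with probability exactly $1-\alpha$, for every $P$.

**Remark 3 (Computation).** We do not know how to compute $B$ efficiently in general. The proofs also apply to the constant $B=2^m m\sup|h-\theta|/n$. With that choice, $p(r)$ takes polynomially many arithmetic operations and evaluations of fixed special functions, but $b$ below is replaced by this constant.

### 2.2 Power against local alternatives

Let $b^2=\mathbb E_PB^2$, with $B$ computed at $\theta=\theta(P)$. Appendix C shows that

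$$b\le C\sup|h-\theta(P)|/n\qquad\text{and}\qquad b^2\le C\big(s^2+\mathbb E\,\rho(\xi)^2\big).\tag{3}$$

The term involving $\rho$ measures the effect of inserting a few arbitrary observations.

**Theorem 4.** For every $P$, every $\theta<\theta(P)$ and every $t>0$,

$$\mathbb P\big(Z(\theta)\le z_{1-\alpha}\big)\le\frac C\alpha\Big(\frac{s^2+b^2}{(\theta(P)-\theta)^2}+\frac1n\Big),$$

$$\mathbb P\Big(\sup_{\theta'\in\mathcal C}|\theta'-\theta(P)|>t(s+b)\Big)\le\frac C\alpha\Big(\frac1{t^2}+\frac1n\Big).$$

The condition $b=o(s)$ plays the role of the conditions of Hall (1984) and de Jong (1990) for asymptotic normality. By (3), it holds for any fixed nondegenerate problem with comparable sample sizes. Corollary 9 gives a degenerate case.

**Theorem 5.** If $b=o(s)$ and $\theta(P)-\theta=O(s)$, then $Z(\theta)=(U-\theta)/s+o_P(1)$. In particular, if $(\theta(P)-\theta)/s\to c$, then $Z(\theta)$ converges in distribution to $N(c,1)$.

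### 2.3 Optimality against every alternative

On laws with given finite supports, $\theta(\cdot)$ is a polynomial on an affine space. Call $\theta$ *regular* if it lies in the interior of the range of $\theta(\cdot)$, and $\theta(\cdot)-\theta$ is irreducible over $\mathbb R$ on all sufficiently large finite supports.

This is the typical case. Suppose that on some finite supports $\theta(\cdot)$ attains its maximal degree and is not a nonlinear polynomial of another polynomial. Then only finitely many interior values are irregular, by the Bertini–Krull theorem (Schinzel, 2000, Chapter 3). For the squared Gaussian MMD every interior value is regular, because the quadratic part is positive semidefinite of rank at least two.

**Theorem 6.** Let $\theta$ be regular, and let $\phi$ have exact size $\alpha$. For every $P$ with $s>0$,

$$|\mathbb E_P\phi-\alpha|\le C\,|\theta(P)-\theta|/s.$$

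Thus our test detects deviations of the smallest possible order at every $P$ with $b=O(s)$. When $b=o(s)$, its constant is optimal too.

**Theorem 7.** Suppose that $\theta$ is regular for each $n$, that $b=o(s)$, and that $(\theta(P)-\theta)/s\to c\in(0,\infty)$. Every sequence of tests of exact size $\alpha$ satisfies

$$\limsup\mathbb E_P\phi\ \le\ \Phi(c-z_{1-\alpha})\ =\ \lim\mathbb P\big(Z(\theta)>z_{1-\alpha}\big).$$

**Remark 8.** The value $\theta=0$ is not regular for the MMD. There a permutation test can be aimed at a known witness function. Theorem 7 shows that, under its conditions, this freedom disappears for positive $\theta$, however small. Exact size is also essential, as Proposition 12 shows.

## 3 Examples

**The MMD with shrinking bandwidth.** Take two samples in $\mathbb R^d$, with $d$ fixed and $n_1\asymp n_2$. Suppose that their densities satisfy $\int(1+|x|^2)^\beta|\hat p_g(x)|^2dx\le M_0$, for fixed $\beta,M_0>0$. Let $\theta(P)$ be the squared MMD for the kernel $k_t(x,y)=e^{-t|x-y|^2}$, where $t\asymp n^{4/(d+4\beta)}$.

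**Corollary 9.**

1. The test $\mathbf 1\{Z(0)>z_{1-\alpha}\}$ has power tending to one, uniformly over $\|p_1-p_2\|_2\ge\Delta_n$, if $\Delta_nn^{2\beta/(d+4\beta)}\to\infty$.
2. If the densities are also uniformly bounded and $\|p_1\|_2$ is bounded away from zero, then $b=o(s)$. Hence Theorem 5 applies, and so does Theorem 7 for $0<\theta<2$.

The rate in part 1 is minimax (Li and Yuan, 2019). Part 2 gives the local power of the full U-statistic. The next result explains why we had to go beyond studentizing a weighted sum of kernel values.

**Proposition 10.** Let $(w_{ij})_{i\ne j\le n}$ be deterministic symmetric weights that sum to one, and let $T_w=\sum w_{ij}\langle X_i-Y_i,X_j-Y_j\rangle$. Suppose that for each fixed $d$, with both samples drawn from $N(0,I_d)$, some statistic $\hat\sigma>0$ makes $T_w/\hat\sigma$ asymptotically $N(0,1)$. Then the null variance of $T_w$ is at least $2-o(1)$ times its value under equal weights.

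**Higher-order degeneracy.** Let $\theta(P)=f(\mu)$, where $f$ is a fixed nonconstant polynomial and $\mu$ is the mean of a law on a fixed bounded subset of $\mathbb R^d$.

**Corollary 11.** Fix $P$ with nonsingular covariance, and let $k_0$ be the order of the first nonvanishing derivative of $f-f(\mu)$ at $\mu$. Then $s\asymp n^{-k_0/2}$ and $b=O(s)$. Hence $\mathcal C$ has diameter $O_P(n^{-k_0/2})$, although its construction does not use $k_0$.

**A polynomial price for exactness.**

**Proposition 12.** There are kernels $h_n$ of degree three and laws $P_n$ with the following properties. Every confidence set with coverage exactly $1-\alpha$ under all laws has expected length at least of order $n^{-3/2}$ under $P_n$. Some interval with coverage at least $1-\alpha$ under all laws has length $O_P(n^{-7/4})$ under $P_n$.

## 4 Conclusion and future work

An exactly Gaussian null distribution is available for every bounded U-statistic. At regular null values, no test of exact size can resolve differences much below the standard deviation of the U-statistic. When $b=o(s)$, our test is asymptotically uniformly most powerful among such tests.

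The results are theoretical. We have not computed $L$ or $(\lambda_\ell)$, and we expect the proof to give impractically large values. A usable version remains to be found. We also leave open the sharp power envelope when $b\asymp s$, and the optimal rate when $b\gg s$.

## A Background

**Fact 13** (Borell; see de la Peña and Giné, 1999, §3.2). A polynomial $Y$ of degree at most $m$ in independent fair bits, with coefficients in a normed space, satisfies $\mathbb E\|Y\|^4\le C(\mathbb E\|Y\|^2)^2$.

**Fact 14** (Efron and Stein, 1981). If $Y$ and the $Y_i$ are functions of independent variables $X_1,\dots,X_N$, and $Y_i$ does not depend on $X_i$, then $\mathbb V(Y)\le\sum_i\mathbb E(Y-Y_i)^2$.

**Fact 15** (Carbery and Wright, 2001). A nonzero real polynomial $f$ of degree at most $m$ in Gaussian variables satisfies $\mathbb P(|f|\le t\|f\|_2)\le Ct^{1/m}$.

**Fact 16** (Janson, 1983; Carlen, 1991). If $g$ is a holomorphic polynomial, $\zeta$ is a standard complex Gaussian vector and $0<a\le2$, then $\|g(\sqrt{a/2}\,\zeta)\|_2\le\|g(\zeta)\|_a$.

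We also use three elementary bounds. A set $J$ lies in at most a fraction $(m/n)^{|J|}$ of the sets in $\mathcal I$. The Frobenius norm and the row sums of $M$ give, respectively,

$$\tau\le\|M\|_F\le3^{m/2}S,\qquad\tau(\xi)+\rho(\xi)\le C\max_{J\ne\emptyset}\sup_y\sum_{I\supset J}|a_I(y,X_{I\setminus J})|.\tag{4}$$

## B Gaussian distribution of $Z$ (Theorem 2)

We first develop a calculus for deleting observations. We then bound the scales and the target densities, and finally show that $p$ is close to its target. The data are fixed until the last step.

### B.1 Deleting observations

Let $u$ be a function of the sets $K\subset\{1,\dots,N\}$ with $|K|\le m$. Define $\hat u$ by $u(K)=\sum_{J\subset K}\hat u(J)$, and put

$$\|u\|^2=\sum_{|J|\le m}|\hat u(J)|^2,\qquad u^\circ=u-u(\emptyset),\qquad\mathcal Du=\sum_Ia_Iu(I).$$

We have $\widehat{uv}(H)=\sum_{J\cup K=H}\hat u(J)\hat v(K)$, a sum of at most $3^m$ terms. Also $\mathcal Du^\circ=\sum_{J\ne\emptyset}A_J\hat u(J)$ and $\mathcal D(u^\circ v^\circ)=\sum_{J,K\ne\emptyset}M_{JK}\hat u(J)\hat v(K)$. Therefore

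$$\sup|u|\le C\|u\|,\quad\|uv\|\le C\|u\|\|v\|,\quad|\mathcal Du^\circ|\le S\|u^\circ\|,\quad|\mathcal D(u^\circ v^\circ)|\le\tau\|u^\circ\|\|v^\circ\|.\tag{5}$$

Inside $\|\cdot\|$ and $\mathcal D$, a statistic is regarded as a function of the deleted set. Elsewhere it takes its value on the full data. Inclusion–exclusion gives

$$A_J^{(-K)}=\sum_{H\subset K}(-1)^{|H|}A_{J\cup H},\qquad\|A^\circ\|=S,\qquad\mathcal DA^\circ=-V.\tag{6}$$

**Lemma 17.** Let $u$ take values in a convex subset of $\mathbb R^j$, $j\le4$, on which the derivatives of $f$ of orders $1,\dots,m$ are bounded by $\Gamma$. Then $\|f(u)^\circ\|\le C\Gamma\sum_{k=1}^m\|u^\circ\|^k$.

*Proof.* For $H\ne\emptyset$ and $t\in[0,1]^H$, put $\tilde u(t)=\sum_{J\subset H}\hat u(J)t^J$. This is a convex combination of values of $u$. The coefficient of $f(u)$ at $H$ is the integral over the cube of $\partial_H[f(\tilde u)]$. For $E\subset H$ we have $|\partial_E\tilde u|\le\sum_{E\subset J\subset H}|\hat u(J)|$. The chain rule therefore bounds the coefficient by

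$$C\Gamma\sum_{k=1}^m\ \sum_{\substack{J_1\cup\dots\cup J_k=H\\J_i\neq\emptyset}}\ \prod_i|\hat u(J_i)|.$$

The number of terms is at most $C$. Square, apply Cauchy–Schwarz, and sum over $H$. ∎

### B.2 Stability of the scales

**Lemma 18.** We have $\tau\le B$, $\|B^2\|\le CB^2$, and $B^{(-K)}\ge B/C$ for $|K|\le m$.

*Proof.* The first bound is Jensen's inequality, since $\mathbb E\xi^I=2^{-m}$.

For the second, expand $4^m(\tau(\xi)+\rho(\xi))^2=\sum_Jc_J\prod_{i\in J}(1-2\xi_i)$. Its mean given $\xi_K=0$ is $\sum_{J\subset K}c_J$, so $\widehat{B^2}(J)=c_J$. Parseval's identity gives $\|B^2\|^2\le16^m\mathbb E(\tau(\xi)+\rho(\xi))^4$. Now $\tau(\xi)+\rho(\xi)$ is a norm of a polynomial in $\xi$ of degree at most $m$, so Fact 13 applies.

For the third, let $\xi'$ be $\xi$ with the coordinates in $K$ set to zero. Split each sum defining $\rho(\xi)$ according to $E=(I\setminus J)\cap K$. Each part is bounded by $\rho(\xi')$, using the set $J\cup E$ and the values $(y,X_E)$. Hence $\rho(\xi)\le2^m\rho(\xi')$.

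Similarly, split the array $(a_I\xi^I)$ according to $E=I\cap K$. The part with $E=\emptyset$ gives $\tau(\xi')$. For $E\ne\emptyset$, write

$$Y(\xi)=\sum_{I\cap K=E}a_I\xi^{I\setminus E}=\sum_{I'}y_{I'}\xi^{I'},\qquad Y_H=\sum_{I'\supset H}y_{I'}.$$

Then $|Y(\xi)|\le\rho(\xi')$. With $e=m-|E|$, Parseval's identity gives $\mathbb EY^2=4^{-e}\sum_HY_H^2$. By the same identity, the expected squared Frobenius norm of this part of the matrix is at most

$$C\sum_H\mathbb E\Big(\sum_{I'\supset H}y_{I'}\xi^{I'}\Big)^2=C\,4^{-e}\sum_{H,H'}Y_{H\cup H'}^2\le C\,\mathbb EY^2 .$$

Thus $\mathbb E\tau(\xi)^2\le C\,\mathbb E[\tau(\xi')^2+\rho(\xi')^2]$, which completes the proof. ∎

**Lemma 19.** With $\delta=B/\sigma=e^{-\lambda}$,

$$\|(\log\sigma)^\circ\|+\|(V/\sigma^2)^\circ\|\le C\delta,\qquad\|\lambda^\circ\|\le C,\qquad\|\sigma^\circ\|+\|(V/\sigma)^\circ\|\le CB.$$

*Proof.* Both $S^2$ and $V$ have the form $x^\top\Sigma x$, where $x=(A_J)_{J\ne\emptyset}$ and $\Sigma$ is diagonal with entries $\pm1$. By (6), deleting $K$ adds $\sum_{\emptyset\ne H\subset K}(-1)^{|H|}M_{\cdot H}$ to $x$. Hence both $\|(S^2)^\circ\|$ and $\|V^\circ\|$ are at most

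$$2|M\Sigma x|+C\|M\Sigma M\|_F\le C\tau S.$$

By Lemma 18, $\|(\sigma^2)^\circ\|+\|V^\circ\|\le C\delta\sigma^2$.

Also $S\le S^{(-K)}+2^m\tau\le S^{(-K)}+CB^{(-K)}$. Together with (5), this shows that deletion changes $\sigma$ and $B$ by factors in $[1/C,C]$. Divide $\sigma^2$ and $V$ by the full-data value of $\sigma^2$, divide $B^2$ by its full-data value, and apply Lemma 17. ∎

### B.3 Bounds on the target densities

Write $y=\operatorname{arsinh}w$, so that $\omega_0=4\big((1-r)e^y+(1+r)e^{-y}\big)^{-2}$. It follows that

$$\omega_0(r,\tilde w)\le e^{2|\tilde y-y|}\,\omega_0(r,w),\qquad e^{-2|y|}\le\omega_0(r,w)\le e^{2|y|}.\tag{7}$$

Let $\mathcal S$ be the class of functions $g(r,w)$ such that $|\partial_w^jg|\le C_{g,j}(1+|w|)^{-j}\omega_0$ for all $j\ge0$, uniformly in $r$. This class is closed under $\partial_w$ and $w\partial_w$.

**Lemma 20.**

1. For each $\ell$, we have $\omega_\ell\in\mathcal S$ and $\omega_\ell\ge\omega_0/C_\ell$.
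2. The functions $\psi_0'$, $(w\psi_0)'$ and $\psi_\ell-\psi_0$ belong to $\mathcal S$.
3. For $w>0$ and every $\ell$, $\int_{-1}^r\omega_\ell(\cdot,w)\,d\nu\le2/((1-r)w^2)$.

*Proof.* (1) Every $y$-derivative of $\omega_0$ is $O(\omega_0)$, and $\partial_w^jy=O((1+|w|)^{-j})$ for $j\ge1$. So $\omega_0\in\mathcal S$.

For $\ell\ge1$, let $q_\ell$ be the density of $T_\ell$. It is comparable to $q$, and its derivatives are $O(q)$. We have $\omega_\ell=q_\ell(t-y)/F_\ell'(t)$, where $2F_\ell(t)-1=r$. Since $e^{-2|y|}\le q(t-y)/q(t)\le e^{2|y|}$, the density $F_\ell'$ is comparable to $q$. Hence $1\pm r$ is comparable to $1\pm\tanh t$. So $q(t-y)/q(t)=\omega_0(\tanh t,w)$ is comparable to $\omega_0(r,w)$, and both claims follow.

(2) On $|w|\le1$, all the functions and their derivatives are bounded uniformly in $r$, and $\omega_0$ is bounded below. On $|w|\ge1$, both $w^{-2}$ and $\psi_0+1/w=\omega_0/w$ obey the bounds that define $\mathcal S$, by (7). This handles $\psi_0'$, and $(w\psi_0)'=\omega_0'$.

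For $w\ge1$ and $\ell\ge1$,

$$\psi_\ell+\frac1w=\int_0^\infty\omega_\ell(r,w+x)e^{-wx-x^2/2}dx+\int_0^\infty(1-e^{-x^2/2})e^{-wx}dx .$$

Here $\omega_0(r,w+x)\le(1+x)^2\omega_0(r,w)$. So the $j$-th derivatives of the two integrals are $O(w^{-j-1}\omega_0)$ and $O(w^{-j-3})$, as required. For $w\le-1$, use $\mathbb E\,\omega_\ell(r,G)=1$ to write $\psi_\ell=-\int_0^\infty(\omega_\ell(r,w-x)-1)e^{wx-x^2/2}dx$, and argue in the same way.

(3) For all $x$, $\mathbb P(T_\ell\le x)\le e^{2x}$. By symmetry, $(1-r)/2=1-F_\ell(t)\le\mathbb Ee^{2(\operatorname{arsinh}G-t)}=3e^{-2t}$. The integral is therefore $\mathbb P(T_\ell\le t-y)\le6e^{-2y}/(1-r)$, and $e^{-2y}\le1/(4w^2)$. For $\ell=0$, use $T$ and $t=\operatorname{artanh}r$. ∎

### B.4 Positivity

**Lemma 21.** The constants $L$ and $(\lambda_\ell)$ can be chosen, depending only on $m$, so that for all data and all $r$,

$$|p(r)-\bar\omega(r)|\le\tfrac12\bar\omega(r),\qquad\text{where }\ \bar\omega(r)=\sum_\ell\pi_\ell\,\omega_\ell(r,A/\sigma_\ell).$$

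*Proof.* **Step 1: expansion.** Let $\bar\sigma$ be the full-data value of $\sigma$. Regard

$$u=\big(A/\bar\sigma,\ \log(\sigma/\bar\sigma),\ V/\sigma^2,\ \lambda\big)$$

as a function of the deleted set, and write $u(\emptyset)=(w,0,v,\lambda)$. By (5), (6) and Lemma 19, its values lie in the box

$$\Omega=\{x:|x-u(\emptyset)|_\infty\le C_0,\ |x_3|\le1\},$$

where $C_0$ depends only on $m$.

For a function $g(r,w)$, put $g_a(x_1)=e^{-a}g(r,e^{-a}x_1)$. Then $\bar\sigma\Psi=f(u)$, where

$$f=f_0+\sum_{\ell\ge1}\chi_\ell\,(f_\ell-f_{\ell-1}),\qquad f_0=(\psi_0)_{a_0},\qquad f_\ell=(\psi_\ell)_{a_1}\quad(\ell\geq1),$$

with $a_0=x_2+\log L$ and $a_1=x_2+\frac12\log x_3$.

Let $\Gamma$ be the supremum on $\Omega$ of the absolute derivatives of $f$ of orders $1,\dots,m+2$. Taylor's formula with integral remainder reads

$$f(u)=f(u(\emptyset))+\nabla f(u(\emptyset))\cdot u^\circ+\sum_{i,j}u_i^\circ u_j^\circ f_{ij}(u),$$

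and $\|f_{ij}(u)\|\le C\Gamma$ by Lemma 17. Apply $\mathcal D/\bar\sigma$, and use (5), (6) and Lemma 19. With $f$ and its derivatives evaluated at $u(\emptyset)$, we get

$$p-1=wf-v\,\partial_1f+\mathcal E,\qquad|\mathcal E|\le C\big(|\partial_4f|+\delta\Gamma\big).$$

By (2), this is

$$p-\bar\omega=-\pi_0\,v\,L^{-2}\psi_0'(r,w/L)+\mathcal E.\tag{8}$$

**Step 2: choice of $L$.** We have $\partial_{x_1}g_a=e^{-a}(g')_a$ and $\partial_ag_a=-((wg)')_a$. By Lemma 20 and (7), the derivatives of $f_0$ of orders $1,\dots,m+2$ are at most $C\omega_0(r,w/L)/L$ on $\Omega$. Here $C$ does not depend on $L$.

Take $L$ so large that the first term of (8) is always at most $\bar\omega/4$ in absolute value, and so that $|\mathcal E|\le\bar\omega/4$ whenever all $\chi_\ell$ with $\ell\ge1$ vanish on $\Omega$. This settles the case $\lambda<\lambda_1-C_0$.

**Step 3: choice of $\lambda_j$.** We require $\lambda_j\ge2\lambda_{j-1}+2C_0$ for $j\ge2$. Suppose that $\lambda_j-C_0\le\lambda<\lambda_{j+1}-C_0$. On $\Omega$, the cutoffs $\chi_\ell$ vanish for $\ell>j$ and do not depend on $x_4$ for $\ell<j$. Moreover,

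$$f_\ell-f_0=(\psi_\ell-\psi_0)_{a_1}+\int_{a_1}^{a_0}\big((w\psi_0)'\big)_a\,da .$$

On $\Omega\cap\{x_3\ge2^{-m-2}\}$, this difference and its derivatives up to order $m+2$ are at most $C_\ell\,\omega_0(r,w)$, by Lemma 20 and (7). On the rest of $\Omega$, the cutoffs with $\ell\ge1$ vanish. Therefore

$$\Gamma\le C_j\,\omega_0(r,w),\qquad|\partial_4f|\le C_j\,\omega_0(r,w)/\lambda_j,\qquad\bar\omega\ge\omega_0(r,w)/C_j,$$

where $C_j$ depends only on $m$ and $j$. Since $\delta\le e^{C_0-\lambda_j}$, a large enough $\lambda_j$ gives $|\mathcal E|\le\bar\omega/4$. ∎

*Proof of Theorem 2.* Lemma 21 gives $p>0$. Each $\psi_\ell(\cdot,w)$ has $\nu$-integral zero, so $p$ is a density.

Taking $J=I$ in $\rho$ shows that $B$ is bounded away from zero, also after deletion. So only finitely many $\ell$ occur, and $\Psi^{(-I)}(r)$ is bounded for each $r$. Under $H_0$, independence in (1) gives $\mathbb E\,p(r)=1$. By Tonelli's theorem, $R$ has law $\nu$. ∎

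## C Power against local alternatives (Theorems 4 and 5)

At $\theta=\theta(P)$, each $\mathbb Ea_Ia_{I'}$ is nonnegative, being the second moment of a conditional mean. It vanishes when $I\cap I'=\emptyset$. Since $S^2=\sum_{I,I'}(2^{|I\cap I'|}-1)a_Ia_{I'}$,

$$\mathbb EV=s^2,\qquad\mathbb ES^2\le(2^m-1)s^2.\tag{9}$$

The second bound also holds for the array $(a_I\xi^I)$. Together with (4), this proves (3).

Both $S$ and $B$ are seminorms in the kernel. For the constant kernel $1$, the counting bound of Appendix A shows that both are at most $C/\sqrt n$. Hence

$$S,\ B\text{ and }\sigma\text{ are }(C/\sqrt n)\text{-Lipschitz in }\theta,\qquad|V_\theta-V_{\theta'}|\le C(S_\theta+S_{\theta'})\frac{|\theta-\theta'|}{\sqrt n}.\tag{10}$$

*Proof of Theorem 4.* By Lemmas 20 and 21, when $A>0$,

$$\mathbb P\big(Z(\theta)\le z_{1-\alpha}\mid\text{data}\big)\le\frac{C\sigma^2}{\alpha A^2}.\tag{11}$$

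A symmetric bound holds when $A<0$. Put $\Delta=\theta(P)-\theta$. Then $\mathbb P(A<\Delta/2)\le4s^2/\Delta^2$. Also $\mathbb E\sigma^2\le C(s^2+b^2+\Delta^2/n)$, by (9) and (10). This proves the first claim.

By (11) and the definition of $R$, every $\theta'\in\mathcal C$ satisfies $|U-\theta'|\le Y\sigma_{\theta'}$, where $Y^2=C/(\alpha\min(\eta,1-\eta))$. The variable $Y$ is independent of the data, and $\mathbb P(Y>y)\le C/(\alpha y^2)$. Outside an event of probability $C/(\alpha n)$, (10) then gives

$$|\theta'-\theta(P)|\le2|U-\theta(P)|+2Y\sigma_{\theta(P)}\qquad\text{for all }\theta'\in\mathcal C.$$

Apply Chebyshev's inequality to the first term. Apply the tail bound for $Y$, conditionally on the data, to the second. ∎

*Proof of Theorem 5.* First take $\theta=\theta(P)$. By Fact 14 and Lemma 19, both $\sigma$ and $V/\sigma$ have variance at most $Cb^2$. Their second moments are $O(s^2)$. So the products $V=\sigma\cdot(V/\sigma)$ and $\sigma^2$ differ from their means by $O(bs)=o(s^2)$ in $L^1$. By (9),

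$$V/s^2\to1\ \text{ and }\ \lambda\to\infty\ \text{ in probability},\qquad\mathbb P(V/\sigma^2\ge2^{-m-1})\to1.$$

By (10), the same holds when $\theta-\theta(P)=O(s)$. Thus, for each fixed $j$, we have $\pi_0=\dots=\pi_j=0$ with probability tending to one.

As $\ell\to\infty$, $T_\ell\to0$ in probability and $F_\ell\to\Phi\circ\sinh$ uniformly. Hence $\Phi^{-1}F_\ell(\operatorname{arsinh}w+T_\ell)\to w$ in probability, uniformly for bounded $w$. Since $p\le\frac32\bar\omega$ and $A/\sqrt V=O_P(1)$, it follows that $Z(\theta)=A/\sqrt V+o_P(1)=A/s+o_P(1)$.

Applying this at $\theta(P)$, Theorem 2 shows that $(U-\theta(P))/s$ is asymptotically $N(0,1)$. The last claim follows. ∎

## D Optimality against every alternative (Theorems 6 and 7)

We regard the power function as a polynomial. Exact size forces it, after subtracting $\alpha$, to be a multiple of $\theta(\cdot)-\theta$. We bound the quotient, and then use that bound to construct a substitute for a least favorable likelihood ratio.

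### D.1 Expectations as polynomials

For each sample $g$, choose an orthonormal basis $(e_{gj})_j$ of the mean-zero subspace of $L^2(P_g)$, consisting of bounded functions. Let $g(i)$ be the sample containing $X_i$. For a square-integrable statistic $T$, put

$$T^\sharp(\zeta)=\mathbb E_P\Big[T\prod_{i=1}^N\Big(1+n_{g(i)}^{-1/2}\sum_j\zeta_{g(i)j}\,e_{g(i)j}(X_i)\Big)\Big].$$

This is the expectation of $T$ under a signed perturbation of $P$. It is a polynomial in any finite set of the variables $\zeta$.

In this appendix, $\|\cdot\|$ denotes the Fock norm, $\|\sum_\gamma c_\gamma\zeta^\gamma\|^2=\sum_\gamma\gamma!\,c_\gamma^2$. It is the $L^2$ norm when the variables are independent standard complex Gaussians. Since $\sum_{\beta\le\gamma}\binom\gamma\beta=2^{|\gamma|}$, the following bounds hold for elements of degree at most $D$:

$$\text{the map }u\otimes v\mapsto uv\text{ has norm at most }2^D,\qquad\sum_\beta\frac{\|\partial^\beta u\|^2}{\beta!}\le2^D\|u\|^2.\tag{12}$$

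The coefficients of the monomials $\zeta^\gamma$ in the product defining $T^\sharp$ form an orthogonal basis for the statistics that are symmetric within samples. Suppose $\gamma$ has degree $k_g\le n_g$ in sample $g$. Counting terms shows that its coefficient has squared $L^2(P)$ norm $\kappa_\gamma/\gamma!$, where

$$\kappa_\gamma=\prod_g\frac{n_g!}{(n_g-k_g)!\,n_g^{k_g}}\le1.$$

Thus $\langle T^\sharp,T'^\sharp\rangle=\sum_\gamma\kappa_\gamma t_\gamma t'_\gamma$, where $t$ and $t'$ are the coordinates in the normalized basis. In particular, $\|T^\sharp\|\le\|T\|_2$.

Every element of degree at most $D\le n$ equals $T'^\sharp$ for a symmetric statistic $T'$. In those degrees $\kappa_\gamma\ge\max(e^{-D},1-D^2/n)$, so

$$\|T'^\sharp\|^2\ge e^{-D}\|T'\|_2^2,\qquad|\langle T^\sharp,T'^\sharp\rangle-\mathbb E\,TT'|\le\frac{D^2}n\|T\|_2\|T'\|_2.\tag{13}$$

### D.2 Division

**Lemma 22.** Let $\theta\ne\theta(P)$ be regular. Suppose that $|T|\le1$, and that $\mathbb E_QT=0$ whenever $\theta(Q)=\theta$. Then $T^\sharp=A^\sharp g$. For every $D$, the part $g_{\le D}$ of $g$ of degree at most $D$ satisfies

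$$\|g_{\le D}\|\le C^{D+1}/\|A^\sharp\|.$$

*Proof.* **Step 1: finite supports.** Put $f(Q)=\theta(Q)-\theta$ and $\Pi(Q)=\mathbb E_QT$. By the strong law for bounded V-statistics, every value of $\theta(\cdot)$ is a limit of values at empirical measures. So on large enough finite supports, $f$ is irreducible and takes both signs in the interior of the product of simplices.

Choose affine coordinates $(x,t)$ in which two interior points of opposite sign differ only in $t$. For every $x$ in an open set, $f(x,\cdot)$ then has an interior zero, and $\Pi$ vanishes there. If $f$ did not divide $\Pi$, Gauss's lemma would give polynomials $u,v$ such that $uf+v\Pi$ is a nonzero polynomial in $x$ alone. That polynomial would vanish on an open set, which is impossible. So $f$ divides $\Pi$ on these supports, and by restriction on all finite supports.

**Step 2: general $P$.** Keep finitely many variables $\zeta$. Replace each $P_g$ by an empirical measure, and recenter the $e_{gj}$ under it. By Step 1, the resulting version of $A^\sharp$ divides that of $T^\sharp$.

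The strong law shows that their coefficients converge to those of $A^\sharp$ and $T^\sharp$. The degrees are bounded and $A^\sharp(0)\ne0$, so the quotients converge too. The limits are consistent as variables are added, and they define $g$.

**Step 3: the bound.** Again keep finitely many variables, and take them to be standard complex Gaussian. Fact 15, applied to the real or imaginary part, gives $\|1/A^\sharp\|_{1/(2m)}\le C/\|A^\sharp\|$. Define $a$ by $1/a=1/2+2m$. Hölder's inequality gives

$$\|g\|_a\le\|T^\sharp\|\,\|1/A^\sharp\|_{1/(2m)}\le C/\|A^\sharp\|.$$

By Fact 16, the homogeneous parts of $g$ satisfy $\sum_k(a/2)^k\|g_k\|^2\le C/\|A^\sharp\|^2$. Now let the number of variables grow. ∎

*Proof of Theorem 6.* We may assume that $\theta(P)\ne\theta$ and, after averaging over its randomization, that $\phi$ is a function of the data. Apply Lemma 22 to $T=\phi-\alpha$. At $\zeta=0$ it gives

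$$\mathbb E_P\phi-\alpha=(\theta(P)-\theta)\,g(0).$$

By (13), $\|A^\sharp\|\ge e^{-m/2}s$, so $|g(0)|\le C/s$. ∎

### D.3 The sharp bound

Put $F=(U-\theta(P))^\sharp/s$. Then $F(0)=0$, and $\|F\|\to1$ by (13). The adjoint of multiplication by $F$ is the differential operator $F(\partial)$.

**Lemma 23.** If $b=o(s)$, then for fixed $j$ and $k$,

$$\|F(\partial)F^k-kF^{k-1}\|\to0,\qquad\langle F^j,F^k\rangle\to k!\,\mathbf 1\{j=k\}.$$

*Proof.* Let $\varepsilon$ be the supremum of $|\langle F,uv\rangle|$ over unit vectors $u,v$ with $u(0)=v(0)=0$. We first show that $\varepsilon\le Cb/s$ when $n\ge2m$. Only degrees up to $m$ matter, so we may assume that $u$ and $v$ are homogeneous in the variables of each sample, with degrees at most $m$.

Split every sample into halves. The count in D.1, applied to the first halves, gives $u=T_1^\sharp$ with $T_1=\sum_Ju_J(X_J)$ and $\|T_1\|_2\le C$. Here $J$ runs over nonempty subsets of the first halves, and $u_J$ has mean zero in each argument. Likewise $v=T_2^\sharp$, with $T_2=\sum_Kv_K(X_K)$ built from the second halves.

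By independence, $uv=(T_1T_2)^\sharp$. The weight $\kappa_\gamma\le1$ is constant on the monomials of $uv$. With $A$ and $A_J$ computed at $\theta(P)$,

$$s\,|\langle F,uv\rangle|\le|\mathbb E\,AT_1T_2|=\Big|\mathbb E\sum_{J,K}A_{J\cup K}u_Jv_K\Big|\le\mathbb E\Big[\tau\Big(\sum_Ju_J^2\Big)^{1/2}\Big(\sum_Kv_K^2\Big)^{1/2}\Big]\le Cb.$$

The equality holds because $\mathbb Ea_Iu_Jv_K=0$ unless $I\supset J\cup K$. The last step uses Cauchy–Schwarz, $\tau\le B$, and the independence of the halves.

Leibniz's rule now gives

$$F(\partial)(uv)=u\,F(\partial)v+v\,F(\partial)u+\sum_{\beta,\gamma\ne0}\frac{\langle F,\zeta^{\beta+\gamma}\rangle}{\sqrt{\beta!\,\gamma!}}\cdot\frac{\partial^\beta u}{\sqrt{\beta!}}\cdot\frac{\partial^\gamma v}{\sqrt{\gamma!}}.$$

The coefficient matrix in the last sum has operator norm $\varepsilon$. By (12), that sum has norm at most $C_D\,\varepsilon\|u\|\|v\|$ for degrees at most $D$.

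Next, $F(\partial)F$ has constant term $\|F\|^2$. Its remainder has norm at most $\varepsilon\|F\|$, because $\langle F(\partial)F,v\rangle=\langle F,Fv\rangle$. The first claim follows by induction on $k$. The second follows by induction from $\langle F^j,F^k\rangle=\langle F^{j-1},F(\partial)F^k\rangle$ and $F(0)=0$. ∎

*Proof of Theorem 7.* **Step 1: a substitute likelihood ratio.** Write $A^\sharp=s(c_n+F)$, where $c_n\to c$. For fixed $k$, let $\Lambda_k$ be the symmetric statistic with

$$\Lambda_k^\sharp=\sum_{j=0}^k\frac{(-c)^jF^j}{j!}.$$

Then $\mathbb E\Lambda_k=1$. By Lemma 23 and (13), $\mathbb E\Lambda_k^2\to\sum_{j\le k}c^{2j}/j!$. Lemma 23 also shows that the following sum telescopes, up to a remainder of degree at most $mk$ whose norm tends to zero:

$$\big(c_n+F(\partial)\big)\Lambda_k^\sharp=\frac{c\,(-c)^kF^k}{k!}+o(1).$$

For any $T$ as in Lemma 22, we have $\langle T^\sharp,\Lambda_k^\sharp\rangle=\langle sg,(c_n+F(\partial))\Lambda_k^\sharp\rangle$. That lemma and (13) therefore give

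$$\limsup_{n\to\infty}\ \sup_T|\mathbb E\,T\Lambda_k|\le\frac{C^{mk+1}c^{k+1}}{\sqrt{k!}}.$$

The right side tends to zero as $k\to\infty$. Letting $k$ grow slowly with $n$, we obtain statistics $\Lambda$ with

$$\mathbb E\Lambda=1,\qquad\mathbb E\Lambda^2\to e^{c^2},\qquad\sup_T|\mathbb E\,T\Lambda|\to0.\tag{14}$$

This extends to randomized $T$ by conditioning on the data.

**Step 2: identifying $\Lambda$.** Write $Z=Z(\theta)$. Let $l(z)=e^{-cz+c^2/2}$ be the density of $N(0,1)$ with respect to $N(c,1)$, and let $l_a=\min(l,a)$.

By Theorem 2, $l_a(Z)$ has mean $\mathbb E\,l_a(G)$ under every null law. So (14) gives

$$\mathbb E\,l_a(Z)\Lambda\to\mathbb E\,l_a(G)=\mathbb E\,(l_al)(G+c).$$

By Theorem 5, $Z$ converges in distribution to $G+c$. Since $\mathbb E\,l(G+c)^2=e^{c^2}$, we conclude that

$$\mathbb E\big(\Lambda-l_a(Z)\big)^2\to\mathbb E\,(l-l_a)^2(G+c).$$

This limit tends to zero as $a\to\infty$.

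**Step 3: comparison.** Let $z=z_{1-\alpha}$ and $\phi^*=\mathbf 1\{Z>z\}$, and take $a\ge l(z)$. Since $l$ is decreasing, $(\phi^*-\phi)(l(z)-l_a(Z))\ge0$. Hence

$$l(z)\,\mathbb E(\phi^*-\phi)\ge\mathbb E(\phi^*-\phi)\Lambda-\|\Lambda-l_a(Z)\|_2 .$$

Both tests have exact size $\alpha$, so the first term on the right tends to zero by (14). Let $n\to\infty$ and then $a\to\infty$. Theorem 5 gives the limit of $\mathbb E\phi^*$. ∎

## E Proofs for the examples

Here implied constants may depend on the fixed parameters of each example.

*Proof of Corollary 9.* Put $\mu_t=\max_g\sup_y\mathbb E_{P_g}k_{t/4}(y,X)$. By Cauchy–Schwarz, $\mu_t\lesssim t^{-d/4}$. For bounded densities, $\mu_t\lesssim t^{-d/2}$. Also $\theta(P)\le2\mu_t$.

Let $\Xi=\sup_y\sum_jk_t(y,X_j)$. If $X_i$ is the observation nearest to $y$, then $|X_i-X_j|\le2|y-X_j|$. So $\Xi\le\max_i\sum_jk_{t/4}(X_i,X_j)$. Conditioning on $X_i$ and using $e^x\le1+2x$ on $[0,1]$ gives $\mathbb Ee^\Xi\le Ne^{1+2N\mu_t}$. Thus $\|\Xi\|_2\lesssim n\mu_t+\log n$.

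In (4), sets with $|J|\ge2$ contribute $O(n^{-2})$. Singletons contribute $O(\Xi/n^2+\theta(P)/n)$, since each kernel term in $h$ then has a free argument. Therefore

$$b\lesssim\mu_t/n+(\log n)/n^2.$$

The second term is $o(t^{-d/4}/n)$.

By Schur's test, the integral operator of $k_t$ on $L^2(P_g)$ has norm at most $\mu_t$. So the difference of the mean embeddings has variance at most $\mu_t\theta(P)$ under $P_g$. Young's inequality gives $\mathbb Ek_t(X_i,X_j)^2\lesssim t^{-d/2}$ for $i\ne j$. The Hoeffding decomposition then yields

$$s^2\lesssim\mu_t\theta(P)/n+t^{-d/2}/n^2.$$

For part 1, Plancherel's identity, restricted to frequencies of norm at most $\sqrt t$, gives $\theta(P)\gtrsim t^{-d/2}(\Delta_n^2-O(t^{-\beta}))$. This is of larger order than $t^{-d/4}/n$. So $(s+b)/\theta(P)\to0$ uniformly, and Theorem 4 applies.

For part 2, the same Fourier bound gives $\mathbb E_{P_1}k_t(X,X')^2\gtrsim t^{-d/2}$. Centering the kernel reduces this second moment by at most $2\mu_t^2\lesssim t^{-d}$. The second-order Hoeffding component within the first sample therefore gives $s\gtrsim t^{-d/4}/n$. Hence $b=o(s)$. ∎

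*Proof of Proposition 10.* The null variance is proportional to $\|w\|_F^2$, which is $1/(n(n-1))$ for equal weights. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $w/\|w\|_F$. They sum to zero, their squares sum to one, and $\gamma_1\ge1/(n\|w\|_F)$. If the claim fails, then along a subsequence $\gamma_1\to\gamma>1/\sqrt2$.

Up to a positive factor, $T_w$ is a sum of $d$ independent copies of $\sum_j\gamma_j(G_j^2-1)$, where the $G_j$ are independent standard Gaussians. Along a further subsequence, this variable converges in law, with all its moments, to a variable $Y$. The limit has a density and satisfies

$$\mathbb EY^3\ge8\big(\gamma^3-(1-\gamma^2)^{3/2}\big)>0.$$

The hypothesis forces $\mathbb P(T_w>0)\to1/2$. So for every $d$, a sum of $d$ independent copies of $Y$ has median zero. This contradicts the one-term Edgeworth expansion as $d\to\infty$. ∎

*Proof of Corollary 11.* Put $Y_i=X_i-\mu$, and let $f_k$ be the symmetric $k$-linear Taylor form of $f$ at $\mu$. The kernel satisfies

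$$h(X_I)-\theta(P)=\sum_{k=k_0}^m\binom mk^{-1}\sum_{H\subset I,\,|H|=k}f_k[Y_H].$$

These terms are orthogonal, so $s\asymp n^{-k_0/2}$.

Let $W=\{i:\xi_i=1\}$. Let $E_k(W)$ be the coefficient of $x^k$ in $\prod_{i\in W}(1+xY_i)$, computed in the symmetric tensor algebra. Its $L^2$ norm is $O(n^{k/2})$.

For $|J|=j\ge1$, the sum defining $\rho$ is bounded, uniformly in $y$, by a multiple of $\sum_kn^{-j-k}|E_k(W\setminus J)|$, where $\max(0,k_0-j)\le k\le m-j$. Dividing out the factors indexed by $J$ shows that $|E_k(W\setminus J)|\lesssim\sum_{k'\le k}|E_{k'}(W)|$. Hence $\|\rho\|_2\lesssim n^{-(k_0+1)/2}$. Now apply (3) and Theorem 4. ∎

*Proof of Proposition 12.* Let $P_n$ be uniform on $\{\pm1\}^n$. There is a symmetric trilinear form $h$ on $\mathbb R^n$ with Frobenius norm one and $|h(x,x,x)|\lesssim|x|^3/n$. Indeed, with high probability a symmetrized Gaussian tensor has Frobenius norm of order $n^{3/2}$, and a net argument bounds its spectral norm by $O(\sqrt n)$.

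For a law $Q$ with mean $\mu$, we have $\theta(Q)=h(\mu,\mu,\mu)$. Under $P_n$, the parameter is zero and $s^2=1/\binom n3$. By polarization, the range of $\theta(\cdot)$ contains a fixed interval around zero.

Every nonzero $\theta$ in that interval is regular for large $n$. To see this, note that a reducible cubic has a linear factor. The cubic form would then equal $\theta$ on a hyperplane. By homogeneity it would be the cube of a linear form, and its spectral norm would be one.

By Theorem 6, a confidence set with exact coverage contains each $\theta$ with $|\theta|\le(1-\alpha)s/(2C)$ with probability at least $(1-\alpha)/2$. Integrating over $\theta$ gives the first claim.

For the second, apply our construction to the kernel $\langle x,x'\rangle$, whose parameter is $|\mu|^2$. Under $P_n$ it has $s\asymp n^{-1/2}$, and

$$\rho(\xi)\lesssim\Big(\Big|\sum_i\xi_iX_i\Big|_1+n\Big)\Big/n^2,$$

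which has $L^2$ norm $O(n^{-1/2})$. By (3) and Theorems 2 and 4, we obtain an upper confidence bound $\hat r\ge0$ for $|\mu|^2$. It is valid under all laws and is $O_P(n^{-1/2})$ under $P_n$. The interval $\pm C\hat r^{3/2}/n$ therefore has coverage at least $1-\alpha$ and length $O_P(n^{-7/4})$. ∎
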